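# Local Spectral Clustering of Density Upper Level Sets: A Sharp Condition for Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank (PPR) extracts a cluster by running a random walk that restarts at a seed. On the $r$-neighborhood graph of a random sample, PPR is known to separate one density cluster from all others. The known guarantees cover half of the seeds, and they require the density around the cluster to be smaller than a power of $r$. We replace the criteria behind them, normalized cut and mixing time, by a capacity and a commute time $H$. The resulting condition does not deteriorate as $r\to0$. It gives consistency from every seed, down to the connectivity scale $r\asymp(\log n/n)^{1/d}$. When every cluster is surrounded by a density valley, a relative valley height of order $H^{-1/2}$ suffices. A matching lower bound holds for every large, rounded convex cluster.

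## 1. Introduction

Suppose that $\mathbf X=\{x_1,\dots,x_n\}$ consists of independent draws from a distribution $\mathbb P$ on $\mathbb R^d$ with density $f$. The *density clusters* at level $\lambda$ are the connected components of $\{f\ge\lambda\}$, and $\mathbb C_f(\lambda)$ denotes their collection. We ask when PPR, started in one cluster, returns all of its sample points and none from another cluster.

Theorem 4 of Anonymous (n.d.) gave a sufficient condition, which Green et al. (2019, Theorem 2) developed further. For a fixed density that is positive around the cluster, both conditions fail once the graph radius $r$ is small. Green et al. (2019, Remark 2) ask whether PPR itself degenerates as $r\to0$. We show that it does not, and we determine how low the density between clusters has to be.

We write $B(x,\rho)$ for a closed ball, $\nu$ for Lebesgue measure, $\mathcal A[\mathbf X]=\mathcal A\cap\mathbf X$, and $\mathcal A_\sigma=\{x:\operatorname{dist}(x,\mathcal A)\le\sigma\}$.

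### 1.1. Connectivity Criteria

**External Connectivity: Capacity.** For $\varphi:\mathbb R^d\to[0,1]$, let
$$\operatorname{Cap}_r(\varphi)=\iint_{\|x-y\|\le r}(\varphi(x)-\varphi(y))^2\,d\mathbb P(x)\,d\mathbb P(y).$$
When $\varphi$ is an indicator, this is a cut. A cut counts every step out of a set, even if the walk returns at once. Letting $\varphi$ decrease gradually discounts such short excursions.

**Internal Connectivity: Commute Time.** Fix a cluster $\mathcal C$ and a scale $\sigma>0$. For Lipschitz $F:\mathbb R^d\to\mathbb R$, let $\bar F(x)$ be its mean over $B(x,\sigma/2)$. Define
$$N=\frac{\nu(\mathcal C_\sigma)}{\nu(B(0,\sigma))},\qquad R=1+\sigma^{d-2}\sup\Big\{(\bar F(x)-\bar F(y))^2:\ x,y\in\mathcal C,\ \int_{\mathcal C_\sigma}|\nabla F|^2\le1\Big\}.$$
Thus $N$ is a volume, and $R$ measures the largest effective resistance between two balls in the cluster. By analogy with graphs, we call $H=H(\mathcal C)=NR$ the *commute time*. It depends only on the shape of $\mathcal C$ at scale $\sigma$.

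### 1.2. PPR on a Neighborhood Graph

The graph $G_{n,r}$ joins distinct sample points at distance at most $r$. Let $\mathbf W$ be its random walk matrix, $\operatorname{vol}(S)=\sum_{u\in S}\deg u$, and $\Phi(S)=\operatorname{cut}(S)/\min\{\operatorname{vol}(S),\operatorname{vol}(S^c)\}$.

> **Algorithm 1.** Input: radius $r$, teleportation parameter $\alpha\in(0,1)$, seed $v$, level $\pi_0>0$.
> 1. Solve $\mathbf p=\alpha\mathbf e_v+(1-\alpha)\mathbf p\mathbf W$ on $G_{n,r}$.
> 2. Form the sweep cuts $S_\beta=\{u:p_u>\beta\pi_0\deg u\}$ for $\beta\in(\frac3{10},\frac12)$.
> 3. Output a sweep cut $\widehat C$ that minimizes $\Phi$.

This is the algorithm of Anonymous (n.d.), with the degree-normalized sweep used by Green et al. (2019). Remark 2 covers the unnormalized sweep.

### 1.3. Summary of Results

We use the same notion of consistency as these works. It goes back to Hartigan (1981).

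**Definition 1.** An estimator $\widehat C$ is *consistent* for $\mathcal C\in\mathbb C_f(\lambda)$ if, with probability tending to one,
$$\mathcal C[\mathbf X]\subseteq\widehat C\quad\text{and}\quad\widehat C\cap\mathcal C'[\mathbf X]=\emptyset\ \text{ for all }\mathcal C'\in\mathbb C_f(\lambda)\setminus\{\mathcal C\}.\tag{1}$$

1. Section 2 bounds the capacity and the commute time under geometric conditions.
2. Theorem 1 in Section 3 proves consistency from every seed when their product is below a constant.
3. Theorem 2 gives a further gain when all clusters are surrounded by valleys.
4. Section 4 treats Gaussian mixtures, and shows in Theorem 3 that both conditions have the optimal order.

For comparison, suppose that $f$ is of order $\lambda_\sigma$ on the clusters and at most $\varepsilon$ in a surrounding valley. The table gives the largest order of $\varepsilon/\lambda_\sigma$ that each result can accommodate (see Remark 3).

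| Result | Valley height $\varepsilon/\lambda_\sigma$ | Seeds |
|---|---|---|
| Anonymous, Theorem 4 | $(r/\sigma)^{2d}/N^2$ | half, by volume |
| Green et al. (2019), Theorem 2 | $(r/\sigma)^{d+1}/(NR)$, up to a logarithmic factor | half, by volume |
| Theorem 1 (valley around $\mathcal C$) | $1/(N\sqrt R)$ | all |
| Theorem 2 (valleys around all clusters) | $1/\sqrt{NR}$, for the largest $NR$ | all |

### 1.4. Related Work

The analysis of PPR by normalized cut and mixing time is due to Andersen et al. (2006) and Zhu et al. (2013). Anonymous (n.d.) and Green et al. (2019) brought it to density clusters. The journal version (Green et al., 2021) works with population versions of normalized cut, conductance and local spread. Green et al. also exhibit thin planar rectangles on which PPR fails. Hashemian (2026) relates diffusion distances to the cluster tree, using a one-step leakage condition.

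Comparing an external capacity with an internal resistance is a basic idea of metastability theory (Bovier et al., 2002), where resolvents also appear (Landim et al., 2021). We use resistances between balls because those between single vertices degenerate on large geometric graphs (von Luxburg et al., 2014).

Our pointwise estimates adapt classical methods of De Giorgi (1957), Nash (1958), Moser (1961) and Stampacchia (1965). For Poincaré inequalities and regularity on random geometric graphs, see Göbel & Blanchard (2019), Calder et al. (2020) and Armstrong & Venkatraman (2023). Yuan et al. (2020) derive a continuum limit for PageRank. We prove the neighborhood graph estimates that we need, since our densities are only measurable.

## 2. Connectivity Bounds for Density Clusters

### 2.1. Geometric Conditions on Density Clusters

Fix $\mathcal C\in\mathbb C_f(\lambda)$, numbers $\sigma,\lambda_\sigma>0$ and $K\ge1$, and a radius $0<r\le\sigma/8$.

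**(A1)** *Bounded density.* We have $\lambda_\sigma\le f\le K\lambda_\sigma$ on $\mathcal C'_\sigma$ for every $\mathcal C'\in\mathbb C_f(\lambda)$.

**(A2)** *Capacity at most $\chi$.* There is an $(L/\sigma)$-Lipschitz $\varphi:\mathbb R^d\to[0,1]$, equal to $1$ on $\mathcal C_\sigma$ and to $0$ on every other $\mathcal C'_\sigma$, with
$$\operatorname{Cap}_r(\varphi)\le\chi\,\lambda_\sigma^2\sigma^{d-2}r^{d+2}.$$

**(A3)** *Bounded basin.* The set $\Omega=\{\varphi>0\}$ satisfies
$$\mathcal V:=\mathbb E\operatorname{vol}(\Omega[\mathbf X])\le Kn^2\lambda_\sigma^2r^d\nu(\mathcal C_\sigma).$$

The next condition is a convenient way to verify (A2) and (A3).

**(A4)** *Valley of height $\varepsilon\in(0,\lambda_\sigma]$.* We have $f\le K\lambda_\sigma$ on $\mathcal C_{2\sigma}$, and $f(x)\le\varepsilon$ whenever $\sigma/2\le\operatorname{dist}(x,\mathcal C_\sigma)\le\sigma$. Also $\operatorname{dist}(\mathcal C_\sigma,\mathcal C'_\sigma)>\sigma$ for all $\mathcal C'\ne\mathcal C$.

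The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and $K$. Proofs are in the supplement.

### 2.2. Upper Bound on Capacity

**Proposition 1.** *Under (A4), conditions (A2) and (A3) hold for all $r\le\sigma/8$, with $L=4$, with $\chi=C(\varepsilon/\lambda_\sigma)^2N$, and with $K$ enlarged to a constant depending only on $d$ and $K$.*

### 2.3. Bounds on Commute Time

Let $\omega_d(t)$ equal $t$ if $d=1$, $\log t$ if $d=2$, and $1$ if $d\ge3$.

**Proposition 2.**

*(a) Every cluster satisfies $R\lesssim N$. If $\mathcal C$ is the $\sigma$-expansion of a segment of length $D\ge\sigma$, then $H\asymp(D/\sigma)^2$.*

*(b) If $\mathcal C_\sigma$ is the image of a convex set of diameter $\rho$ under a measure-preserving $M$-Lipschitz map, then $R\lesssim(\rho M/\sigma)^2$.*

*(c) If $\mathcal C$ is a ball of radius $D\ge2\sigma$, then $H\asymp(D/\sigma)^d\,\omega_d(D/\sigma)$.*

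## 3. Consistent Cluster Estimation

### 3.1. Well-Conditioned Density Clusters

**Definition 2.** The *condition number* of a cluster satisfying (A1)–(A3) is $\kappa(\mathcal C)=\chi H$.

Let $C_0=C_0(d,K)$ be a sufficiently large constant.

**Definition 3.** Algorithm 1 is *well-initialized* if $v\in\mathcal C[\mathbf X]$, $\pi_0\in[\frac23,\frac65]/\mathcal V$, and
$$C_0\,\chi\le\frac{\alpha\sigma^2}{r^2}\le\frac1{C_0H}.\tag{2}$$

**Theorem 1.** *Assume (A1)–(A3) and $\kappa(\mathcal C)\le C_0^{-2}$. With probability at least*
$$1-2n\exp(-cn\lambda_\sigma r^d)-2\exp\big(-cn\lambda_\sigma^2\sigma^dr^d\min\{1,\chi/L^2\}\big),$$
*every well-initialized run of Algorithm 1 satisfies*
$$\frac{p_u}{\deg u}\ge\frac4{5\mathcal V}\quad(u\in\mathcal C[\mathbf X]),\qquad\frac{p_w}{\deg w}\le\frac1{5\mathcal V}\quad(w\in\mathcal C'[\mathbf X],\ \mathcal C'\ne\mathcal C),\tag{3}$$
*and hence (1). In particular, $\widehat C$ is consistent along any sequence $r_n\le\sigma/8$ with $n\lambda_\sigma r_n^d\ge C\log n$ for which the assumptions hold with fixed parameters.*

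*Remark 1.* The lower bound in (A1) on the other clusters does not appear in Anonymous (n.d.). It was added by Green et al. (2019), and we add the upper bound. Without that upper bound, the conclusion still holds if the left side of (2) is multiplied by $(\sigma/r)^d$. The admissible valley height is then $(r/\sigma)^{d/2}/(N\sqrt R)$, which still exceeds the first two entries of the table.

*Remark 2.* Degrees in all clusters are of order $n\lambda_\sigma r^d$, and increasing $C_0$ makes the constant $1/5$ in (3) arbitrarily small. So (1) also holds for the unnormalized sweep $\{p_u>\beta\pi_0\}$, after rescaling $\pi_0$.

### 3.2. A Tighter Condition When All Clusters Have Valleys

**Theorem 2.** *Suppose that (A1) holds and that each of the $k$ clusters satisfies (A4). Let $H_*$ be their largest commute time, and assume*
$$\varepsilon/\lambda_\sigma\le1/\big(C_0\sqrt{H_*}\big).$$
*With probability at least $1-2ne^{-cn\lambda_\sigma r^d}-2ke^{-cn\varepsilon^2\sigma^dr^d}$, conclusions (3) and (1) hold for every cluster $\mathcal C$ and every well-initialized run, where (2) is replaced by*
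$$C_0(\varepsilon/\lambda_\sigma)^2\le\alpha\sigma^2/r^2\le1/(C_0H_*).$$

*Remark 3.* We derive the first two rows of the table. Let $\varepsilon$ be the supremum of $f$ on the shell in (A4).

Anonymous (n.d.) assumes $f(x)\le\lambda_\sigma-\operatorname{dist}(x,\mathcal C_\sigma)^\gamma$ near $\mathcal C_\sigma$. The quantity $\mathbf\Phi$ of that paper is therefore at least $\varepsilon/(2\lambda_\sigma)$: use $2^\gamma\le1+\gamma$ if $\gamma\le1$, and $\sigma^\gamma\le\lambda_\sigma$ otherwise. Also $\mathbf\Psi^{-1/2}\gtrsim N(\sigma/r)^d$. Its condition (14) requires $\mathbf\Phi\mathbf\Psi^{-1/2}\lesssim(r/\sigma)^d/N$, which gives the first row.

Green et al. (2019) work in the setting of Proposition 2(b) and require $\Phi_u\tau_u\lesssim(r/\sigma)^d/N$. Their bounds satisfy $\Phi_u\gtrsim(r/\sigma)\varepsilon/\lambda_\sigma$ and, up to a logarithmic factor, $\tau_u\gtrsim(\rho M/r)^2\gtrsim R\sigma^2/r^2$. This gives the second row.

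### 3.3. Recovery from Normalized Cut and Mixing Time

Our estimates also improve what follows from any given bounds on the earlier criteria. Let $S=\mathcal C_\sigma[\mathbf X]$. Let $\tau$ be a time at which all transition probabilities on $G_{n,r}[S]$ are at least $3/4$ of their stationary values.

**Proposition 3.** *Assume (A1), and that $\mathcal C_\sigma$ is disjoint from every other $\mathcal C'_\sigma$. The following holds with probability at least $1-Cne^{-cn\lambda_\sigma r^d}$. If*
$$CN\Phi(S)\le\alpha\le\min\{1/(9\tau),\,cr^2/\sigma^2\},$$
*then (1) holds with $\pi_0=1/\operatorname{vol}(S)$, for a set of seeds carrying half the volume of $S$.*

Taking $\tau\ge\sigma^2/r^2$, the requirement is $\Phi\tau\lesssim\sigma^d/\nu(\mathcal C_\sigma)$, in place of $\Phi\tau\lesssim r^d/\nu(\mathcal C_\sigma)$.

## 4. Performance of PPR on Gaussian Mixtures and Hard Cases

**Gaussian mixtures.** Anonymous (n.d.) studies these models only by simulation. Let $f$ be an equal mixture of $k$ Gaussians with identity covariance and centers at least $\Delta$ apart. Take $\sigma=1$ and $\lambda=t(2\pi)^{-d/2}/k$ with $t\in(0,1)$.

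As $\Delta\to\infty$, the density converges in $C^1$ near each center to a single component. For large $\Delta$ there is therefore one star-shaped cluster per center, with $K$ and $H$ bounded in terms of $(d,k,t)$. Let $\varphi$ decrease linearly between distances $\Delta/3$ and $\Delta/3+1$ from one center. Then $\chi=O(\Delta^de^{-(\Delta/3-1)^2})$, uniformly in $r\le1/8$. Theorem 1 gives consistency once $\Delta\ge\Delta_0(d,k,t)$.

**Hard cases.** The next result shows that the orders in Theorems 1 and 2 cannot be improved.

**Theorem 3.** *There are constants $c,C_1,H_1$, depending only on $d$, with the following property. Let $\mathcal C$ be the $\sigma$-expansion of any compact convex set, with $H=H(\mathcal C)\ge H_1$. Then there are $f$ and $\lambda$ such that:*

* *the clusters are $\mathcal C$ and a ball $\mathcal C'$ of radius $\sigma$;*
* *both satisfy (A1) and (A4), with $K=2$ and $(\varepsilon/\lambda_\sigma)^2=C_1/H$;*
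* *$\mathcal C$ satisfies (A2) and (A3), with $K\lesssim1$ and $\kappa(\mathcal C)\lesssim C_1$.*

*Moreover, for each $r\le\sigma/64$, the following holds with probability at least $1-2ne^{-cn\varepsilon r^d}$. For every $\alpha\le cr^2/\sigma^2$ there is a seed $v\in\mathcal C[\mathbf X]$ for which no sweep cut, at any threshold, satisfies (1).*

*Remark 4.* By Proposition 2, the critical valley height has order $\sigma/D$ for a tube of length $D$. For a ball of radius $D$, it has order $\sigma/(D\sqrt{\log(D/\sigma)})$ when $d=2$, and $(\sigma/D)^{d/2}$ when $d\ge3$.

## 5. Discussion

The powers of $r$ in the earlier conditions are not intrinsic to PPR. Recovery from every seed is governed by the product of capacity and commute time.

The results have limits. We have not tracked how the constants depend on $d$ and $K$. As in earlier work, the tuning depends on $f$. Theorem 3 produces one bad seed for each $\alpha$, and does not say that most seeds fail. It also omits $\alpha>cr^2/\sigma^2$, where the diffusive length $r/\sqrt\alpha$ is at most of order $\sigma$.

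## References

Andersen, R., Chung, F., and Lang, K. Local graph partitioning using PageRank vectors. *FOCS*, 2006.

Anonymous. Local spectral clustering of density upper level sets. Manuscript submitted to ICML, n.d.

Armstrong, S. and Venkatraman, R. Quantitative homogenization and large-scale regularity of Poisson point clouds. arXiv:2309.12900, 2023.

Bovier, A., Eckhoff, M., Gayrard, V., and Klein, M. Metastability and low lying spectra in reversible Markov chains. *Comm. Math. Phys.*, 228, 2002.

Calder, J., García Trillos, N., and Lewicka, M. Lipschitz regularity of graph Laplacians on random data clouds. arXiv:2007.06679, 2020.

De Giorgi, E. Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. *Mem. Accad. Sci. Torino*, 3, 1957.

Gilbarg, D. and Trudinger, N. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

Göbel, F. and Blanchard, G. Volume doubling condition and a local Poincaré inequality on unweighted random geometric graphs. arXiv:1907.03192, 2019.

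Green, A., Balakrishnan, S., and Tibshirani, R. J. Local spectral clustering of density upper level sets. arXiv:1911.09714v1, 2019.

Green, A., Balakrishnan, S., and Tibshirani, R. J. Statistical guarantees for local spectral clustering on random neighborhood graphs. *JMLR*, 22(247), 2021.

Hartigan, J. A. Consistency of single linkage for high-density clusters. *JASA*, 76, 1981.

Hashemian, S. Topological equivalence of spectral and density cluster hierarchies. arXiv:2610.31909, 2026.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

Landim, C., Marcondes, D., and Seo, I. A resolvent approach to metastability. arXiv:2102.00998, 2021.

Moser, J. On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.*, 14, 1961.

Nash, J. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 80, 1958.

Payne, L. and Weinberger, H. An optimal Poincaré inequality for convex domains. *Arch. Rational Mech. Anal.*, 5, 1960.

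Stampacchia, G. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*, 15, 1965.

von Luxburg, U., Radl, A., and Hein, M. Hitting and commute times in large random neighborhood graphs. *JMLR*, 15, 2014.

Yuan, A., Calder, J., and Osting, B. A continuum limit for the PageRank algorithm. arXiv:2001.08973, 2020.

Zhu, Z. A., Lattanzi, S., and Mirrokni, V. A local algorithm for finding well-connected clusters. *ICML*, 2013.

---

# Supplement

All statements are invariant under scaling, so we take $\sigma=1$.

## A. Proofs for Section 2

**Proof of Proposition 1.** Let $\varphi$ fall linearly from $1$ to $0$ as $\operatorname{dist}(x,\mathcal C_\sigma)$ goes from $5/8$ to $7/8$. If $\|x-y\|\le r$ and $\varphi(x)\ne\varphi(y)$, then both points lie in the shell where $f\le\varepsilon$. Hence $\operatorname{Cap}_r(\varphi)\lesssim\varepsilon^2r^{d+2}\nu(\mathcal C_{2\sigma})$. Similarly, $\mathcal V\lesssim n^2\lambda_\sigma^2r^d\nu(\mathcal C_{2\sigma})$.

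Take a maximal $1$-separated subset of $\mathcal C$. The open balls of radius $1/2$ around its points are disjoint and lie in $\mathcal C_\sigma$, and the balls of radius $3$ cover $\mathcal C_{2\sigma}$. So $\nu(\mathcal C_{2\sigma})\lesssim N$. ∎

**Proof of Proposition 2.** (a) A maximal $1/4$-separated subset of $\mathcal C$ has $O(N)$ points. Since $\mathcal C$ is connected, any $x,y\in\mathcal C$ are joined through distinct points $z_i$ of this subset by steps of length at most $1/2$. The Poincaré inequality on $B(z_i,1)\subseteq\mathcal C_\sigma$ bounds the squared change of $\bar F$ along a step at $z_i$ by $C\int_{B(z_i,1)}|\nabla F|^2$. These balls have bounded overlap, so Cauchy–Schwarz gives $R\lesssim N$. For the tube, $N\asymp D$, and a linear $F$ gives $R\gtrsim D$.

(b) A convex set of diameter $\rho$ has Poincaré constant at most $\rho^2/\pi^2$ (Payne & Weinberger, 1960). Pulling $F$ back gives $\inf_t\int_{\mathcal C_\sigma}(F-t)^2\le\rho^2M^2\int_{\mathcal C_\sigma}|\nabla F|^2$. This proves the claim, as $\rho M\ge2$.

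(c) On a ball $B$ of radius $\rho\ge1$, where $F$ has mean $F_B$, we have $|F(y)-F_B|\lesssim\int_B\|y-\xi\|^{1-d}|\nabla F(\xi)|\,d\xi$ (Gilbarg & Trudinger, 2001, Lemma 7.16). Averaging over a ball $B(x,1/2)\subseteq B$ replaces the kernel by $C(1+\|x-\xi\|)^{1-d}$. Cauchy–Schwarz then gives
$$(\bar F(x)-F_B)^2\lesssim\omega_d(\rho+1)\int_B|\nabla F|^2.\tag{4}$$
Hence $R\lesssim\omega_d(D)$. For the reverse bound, use $R\ge1$ if $d\ge3$. Otherwise center $\mathcal C$ at $0$ and take $F(\xi)=\omega_d(1+\|\xi\|)$. ∎

## B. Estimates on the Neighborhood Graph

### B.1. Notation

Discard isolated vertices. Put $n_0=n\lambda_\sigma r^d$, $Z=n_0^2/r^d$ and $\mu(u)=\deg(u)/Z$. We may assume that $n_0$ exceeds a large constant, since otherwise the probability bounds are vacuous. Define
$$\mathcal Lh(u)=\frac1{r^2\deg u}\sum_{w\sim u}(h(u)-h(w)),$$
$$\mathcal E(h,h')=\int h'\,\mathcal Lh\,d\mu=\frac1{Zr^2}\sum_{\text{edges }uw}(h(u)-h(w))(h'(u)-h'(w)).$$
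Write $\mathcal E(h)=\mathcal E(h,h)$, and let $\mathcal E_A$ use only the edges inside $A$. Integrals of functions on $\mathbf X$ are against $\mu$ unless another measure is shown.

With $a=\alpha/((1-\alpha)r^2)$, the function $g(u)=g_v(u)=p_u/\mu(u)$ satisfies
$$(\mathcal L+a)g=a\mathbf 1_v/\mu(v),\qquad g\ge0,\qquad\int g=1.\tag{5}$$
Expanding edge by edge gives the identity
$$\mathcal E(\eta h)=\mathcal E(h,\eta^2h)+\frac1{Zr^2}\sum_{\text{edges }uw}h(u)h(w)(\eta(u)-\eta(w))^2.\tag{6}$$
We often use that $\mathcal L(h-k)_+\le\mathcal Lh$ where $h>k$, and $\mathcal L(h-k)_+\le0$ elsewhere.

Tile $\mathbb R^d$ by half-open dyadic cubes of two sizes. *Blocks* have side $\ell$ and diameter in $(\frac1{32},\frac1{16}]$. *Cells* have side $s$ and diameter in $(\frac r{32},\frac r{16}]$. Let $|Q|$ be the number of sample points in a cell $Q$.

* A cell is *$\theta$-filled*, for $\theta\in(0,1]$, if $|Q|\ge\theta n\lambda_\sigma s^d/2$.
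* It is *full* if it is $1$-filled and $|Q|\le2Kn\lambda_\sigma s^d$.

A block has either property if all its cells do. Set $\mu_0(u)=r^d/|Q|$ for $u\in Q$, and let $h_A$ be the $\mu_0$-mean of $h$ on $A$. On full cells, $\mu\gtrsim\mu_0$.

### B.2. Functional Inequalities

**Lemma 1.** *Let $A$ be a union of $\theta$-filled blocks.*

*(a) For $r\le\rho\le1$,*
$$\int_Ah^2\,d\mu_0\lesssim\theta^{-2}\rho^2\mathcal E_A(h)+\rho^{-d}\Big(\int_A|h|\,d\mu_0\Big)^2.$$

*(b) If $A$ consists of $O(1)$ blocks connected through faces, and $T$ is one of them, then $\int_A(h-h_T)^2d\mu_0\lesssim\theta^{-2}\mathcal E_A(h)$.*

*Proof.* Suppose cells $Q,Q'$ are equal or share a face. Then all their points are mutually adjacent, and the mean of $(h(u)-h(w))^2$ over $Q\times Q'$ is $(h_Q-h_{Q'})^2+\operatorname{Var}_Qh+\operatorname{Var}_{Q'}h$. For any union $T\subseteq A$ of cells, summing over its face-adjacent pairs and its cells gives
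$$r^{d-2}\Big[\sum_{Q\sim Q'}(h_Q-h_{Q'})^2+\sum_Q\operatorname{Var}_Qh\Big]\lesssim\theta^{-2}\mathcal E_T(h).$$
A lattice box with sides at most $j$ has Poincaré constant $O(j^2)$. So a box $T$ of cells with sides of order $\rho$ satisfies $\int_T(h-h_T)^2d\mu_0\lesssim\theta^{-2}\rho^2\mathcal E_T(h)$.

For (a), tile $A$ by such dyadic cubes and use $\mu_0(T)\asymp\rho^d$. For (b), apply the inequality to pairs of adjacent blocks and chain the results. ∎

Call $B(x,\rho)$ *regular* if every block containing a sample point of $B(x,\rho+r)$ is full. On a regular ball, $\deg\asymp n_0$ and $\mu\asymp\mu_0$.

**Lemma 2 (mean value inequality).** *Let $x\in\mathbf X$, let $r\le\rho\le1/4$, and let $B(x,\rho)$ be regular. If $h\ge0$, and $\mathcal Lh\le b$ on $B(x,\rho)$ for a constant $b\ge0$, then*
$$h(x)\lesssim\rho^{-d}\int_{B(x,\rho)}h+b\rho^2.$$

*Proof.* The definition of $\mathcal L$ gives the one-step bound
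$$h(x)\lesssim r^{-d}\int_{B(x,r)}h+br^2.\tag{7}$$
We first show that
$$h(x)\lesssim Y_0:=\Big(\rho^{-d}\int_{B(x,\rho)}h^2\Big)^{1/2}+b\rho^2.\tag{8}$$
Assume $Y_0>0$. Put $\rho_j=2^{-j}\rho$, $B_j=B(x,\rho_j)$, $Y_j=2^{-j}Y_0$, $k_0=0$ and $k_{j+1}=k_j+MY_j$. The constants $M$ and $t\le1/4$ are chosen below. We prove by induction that
$$\int_{B_j}(h-k_j)_+^2\le\rho_j^dY_j^2,$$
up to and including the first index $J$ with $t\rho_J<r$.

Let $j<J$ and $w=(h-k_{j+1})_+$. Let $\eta\in[0,1]$ be $(4/\rho_j)$-Lipschitz, equal to $1$ on $B_{j+1}$, and zero outside $B(x,3\rho_j/4)$. Every edge on which $\eta$ varies lies in $B_j$. By (6) and $b\rho_j^2\le Y_j$,
$$\mathcal E(\eta w)\lesssim b\int_{B_j}w+\rho_j^{-2}\int_{B_j}w^2\lesssim\rho_j^{d-2}Y_j^2.$$
Since $w\le(h-k_j)_+^2/(MY_j)$, we also have $\int\eta w\le\rho_j^dY_j/M$. Lemma 1(a) at scale $t\rho_j$ now gives
$$\int_{B_{j+1}}w^2\le C(t^2+t^{-d}M^{-2})\rho_j^dY_j^2.$$
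Choosing $t$ small and then $M$ large closes the induction. As $r\le\rho_J\lesssim r$, applying (7) to $(h-k_J)_+$ gives $h(x)\le k_J+CY_J\lesssim Y_0$. This is (8).

If $\rho\le2r$, the lemma follows from (7). Otherwise put $\delta(y)=\rho/2-\|y-x\|$, and let $y$ maximize $\delta(y)^dh(y)$ over the sample points of $B(x,\rho/2)$. We claim that
$$\delta(y)^dh(y)\lesssim\int_{B(x,\rho)}h+b\rho^{d+2}.$$
If $\delta(y)\le2r$, this follows from (7) at $y$. If not, then $h\le2^dh(y)$ on $B(y,\delta(y)/2)$. Applying (8) on that ball gives $h(y)\lesssim\big(h(y)\delta(y)^{-d}\int_{B(x,\rho)}h\big)^{1/2}+b\rho^2$, and the claim follows. Finally, $(\rho/2)^dh(x)\le\delta(y)^dh(y)$. ∎

Let $\mathcal G$ be the event that every cell contained in some $\mathcal C'_\sigma$ is full. Under (A1) there are at most $1/(\lambda_\sigma s^d)\le n$ such cells. Chernoff's inequality shows that $\mathcal G$ fails with probability at most $2ne^{-cn_0}$.

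For a point $x$ of a cluster, let $A_x$ be the union of the blocks that meet the open ball of radius $7/8$ around $x$. Let $[h]_x$ be the $\mu_0$-mean of $h$ on the block containing $x$. On $\mathcal G$, the set $A_x$ is full and connected through faces, so
$$\int_{A_x}(h-[h]_x)^2\,d\mu_0\lesssim\mathcal E(h).\tag{9}$$
The blocks meeting $\mathcal C$ lie in $\mathcal C_\sigma$, and their $1$-expansions cover it. Their number is therefore of order $N$.

**Lemma 3.** *On $\mathcal G$, we have $([h]_x-[h]_y)^2\lesssim R\,\mathcal E(h)$ for all $h$ and all $x,y\in\mathcal C$.*

*Proof.* For each cell $Q\subseteq\mathcal C_\sigma$ with center $z_Q$, put $\gamma_Q(\xi)=(r/3-\|\xi-z_Q\|)_+$. Each $\xi\in\mathcal C_\sigma$ lies in a ball of radius $r/8$ contained in $\mathcal C_\sigma$. The cell containing the center of that ball has $\gamma_Q(\xi)>r/12$. So the Lipschitz function
$$F=\sum_Q\gamma_Qh_Q\Big/\max\Big\{\sum_Q\gamma_Q,\ r/12\Big\}$$
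is, at each $\xi\in\mathcal C_\sigma$, a convex combination of $O(1)$ cell means.

We have $|\nabla F(\xi)|^2\lesssim r^{-2}\sum(h_Q-h_{Q'})^2$, summed over pairs of cells with centers in $B(\xi,r/3)$. The points of two such cells are mutually adjacent, and each pair occurs for a set of $\xi$ of volume $O(r^d)$. Hence $\int_{\mathcal C_\sigma}|\nabla F|^2d\nu\lesssim\mathcal E(h)$.

By Jensen's inequality and (9), $(\bar F(x)-[h]_x)^2\lesssim\mathcal E(h)$, and likewise at $y$. The definition of $R$ finishes the proof. ∎

## C. Proofs for Section 3

The central step shows that $g$ is nearly constant on $\mathcal C$, apart from a peak around the seed.

**Lemma 4.** *Suppose that $\mathcal G$ holds, $\mathcal E(\varphi)\le\chi$, and $\mu(\Omega)\lesssim N$. If $aH$ and $\chi/(aN)$ are below a small constant, then for every $v\in\mathcal C[\mathbf X]$,*
$$m:=\max_{\|u-v\|>1/4}g(u)\lesssim\frac1N,\qquad\min_{\mathcal C[\mathbf X]}g\ge\frac{0.9}{\mu(\Omega)},\qquad\int_{\Omega^c}g\le\frac{m\chi}a.$$

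*Proof.* **Step 1: the peak has little mass.** Let $U\ge0$ solve $\mathcal LU=1$ in $B(v,1/4)$ and vanish outside this ball. It vanishes on a block of $A_v$, so Lemma 1(b) gives $(\int U)^2\lesssim\mathcal E(U)=\int U$. Thus $\int U\lesssim1$, and Lemma 2 gives $U(v)\lesssim1$. The function $(g-m)_+$ is supported in $B(v,1/4)$, so (5) yields
$$\int(g-m)_+=\int U\,\mathcal L(g-m)_+\le aU(v)\lesssim a.\tag{10}$$

**Step 2: little mass escapes.** Let $\psi\in[0,1]$ minimize $\mathcal E$ subject to $\psi=0$ on $\mathcal C_\sigma$ and $\psi=1$ on $\Omega^c$. Then $\mathcal E(\psi)\le\mathcal E(1-\varphi)\le\chi$.

The function $\mathcal L\psi$ is nonnegative on $\Omega^c$, nonpositive on $\mathcal C_\sigma$, and zero elsewhere. Its positive and negative parts each have integral $\mathcal E(\psi)$. It vanishes on $B(v,1/4)$, because all neighbors of those vertices lie in $\mathcal C_\sigma$. Testing (5) against $\psi$ gives
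$$a\int_{\Omega^c}g\le a\int\psi g=-\int g\,\mathcal L\psi\le m\chi.$$
Together with (10), this gives $1\le m\mu(\Omega)+Ca+m\chi/a$. On $\mathcal G$ we have $\mu(\Omega)\gtrsim N$, so the hypotheses imply
$$m\mu(\Omega)\ge0.95,\qquad m\gtrsim1/N.\tag{11}$$

**Step 3: block means are close to $m$.** Let $h=\min\{g,m\}$. By (5),
$$\mathcal E(h)\le\mathcal E(h,g)\le am.$$
Let $x_*$ attain the maximum that defines $m$. The value $g(x_*)$ is $1-\alpha$ times the mean of $g$ over the neighbors of $x_*$. Some neighbor therefore has a larger value, and must lie in $B(v,1/4)$. Hence $1/4<\|x_*-v\|\le3/8$.

The ball $B(x_*,1/4)$ is regular, lies in $A_v$, and excludes $v$. Apply Lemma 2 on it to $(g-[h]_v)_+$, with $b=0$. By (9) and (10),
$$m-[h]_v\lesssim\int_{A_v}\big|h-[h]_v\big|\,d\mu_0+\int(g-m)_+\lesssim\sqrt{am}+a.$$
Lemma 3 and (11) then give, for all $x\in\mathcal C$,
$$m-[h]_x\lesssim\sqrt{Ram}+a\lesssim m\sqrt{aH}.$$
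So each block meeting $\mathcal C$ contributes at least $cm$ to $\int g=1$. It follows that $m\lesssim1/N$.

**Step 4: all values are close to $m$ or above it.** By (5), the function $m-h=(m-g)_+$ satisfies $\mathcal L(m-h)\le am$ everywhere, including at the seed. For $u\in\mathcal C[\mathbf X]$, Lemma 2, (9) and Step 3 give
$$m-h(u)\lesssim(m-[h]_u)+\sqrt{am}+am\lesssim m\sqrt{aH}.$$
Thus $g(u)\ge0.95\,m$, and (11) completes the proof. ∎

**Proof of Theorem 1.** Consider a U-statistic of order two whose kernel lies in $[0,M]$ and has mean at most $m_0$. For $\delta\le1$, it exceeds $(1+\delta)m_0$ with probability at most $\exp(-\lfloor n/2\rfloor\delta^2m_0/(3M))$. This is Chernoff's bound combined with the averaging argument of Hoeffding (1963, Section 5).

Apply this to the kernel $\mathbf 1_{\|x-y\|\le r}(\varphi(x)-\varphi(y))^2$, with $M=L^2r^2$ and $m_0=\chi\lambda_\sigma^2r^{d+2}$. Apply it also to $\mathbf 1_{\|x-y\|\le r}(\mathbf 1_\Omega(x)+\mathbf 1_\Omega(y))$, whose mean is at least $c\lambda_\sigma^2r^d$. With the stated probability, $\mathcal G$ holds and
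$$\mathcal E(\varphi)\le\chi,\qquad Z\mu(\Omega)\le\tfrac98\mathcal V\lesssim ZN.$$

By (2), $a\asymp\alpha/r^2$ and Lemma 4 applies. Since $p_u/\deg u=g(u)/Z$, the first half of (3) follows. For $w$ in another cluster, $B(w,1/4)$ is regular and lies in $\Omega^c$. Lemma 2 gives
$$g(w)\lesssim\int_{\Omega^c}g\lesssim\frac\chi{aN}\lesssim\frac Z{C_0\mathcal V}.$$
This is the second half of (3) when $C_0$ is large. Every threshold $\beta\pi_0$ lies in $(\frac15,\frac35)/\mathcal V$, so every sweep cut considered satisfies (1).

For Remark 1, require only that the cells in the other $\mathcal C'_\sigma$ be $1$-filled. Then bound $g(w)$ by (7), which uses only lower bounds on degrees. ∎

**Proof of Theorem 2.** Put $\vartheta=\varepsilon/\lambda_\sigma$. Apply the concentration bounds above to each cluster, with the function from Proposition 1. Since $\chi/(aN)\lesssim\vartheta^2/a\lesssim1/C_0$, Lemma 4 gives the first half of (3) and $m\lesssim1/N$.

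Let $\mathcal C'\ne\mathcal C$, and mark its quantities with primes. Set $h=\varphi'g$. The edges on which $\varphi'$ varies have no endpoint in $\mathcal C_\sigma$, so $g\le m$ at their endpoints. As $\varphi'(v)=0$, equations (5) and (6) give
$$\mathcal E(h)+a\int h^2\le m^2\mathcal E(\varphi')\lesssim m^2\vartheta^2N'.$$
The number of blocks meeting $\mathcal C'$ is of order $N'$, so some $x\in\mathcal C'$ has $[h]_x\lesssim m\vartheta/\sqrt a$. On $\mathcal C'_\sigma$ we have $h=g$. For $w\in\mathcal C'[\mathbf X]$, Lemma 2, (9) and Lemma 3 therefore give
$$g(w)\lesssim[h]_x+\sqrt{R'\mathcal E(h)}\lesssim m\big(\vartheta/\sqrt a+\vartheta\sqrt{H'}\big)\lesssim\frac1{N\sqrt{C_0}}.$$
Conclude as in Theorem 1. ∎

**Proof of Proposition 3.** Work on $\mathcal G$, and require also that each cell contain $O(n_0)$ points of $S$. Only $O(n)$ cells meet $\mathcal C_\sigma$, so this has the stated probability. The hypothesis forces $\Phi(S)\le1/2$, and hence $\mu(S)\lesssim N$.

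We first recall the leakage argument of Andersen et al. (2006) and Zhu et al. (2013). Let $l_v$ be the probability that the walk from $v$ leaves $S$ before restarting. From a degree-weighted start in $S$, each step crosses out of $S$ with probability at most $\Phi(S)$. By Markov's inequality, $l_v\le2\Phi(S)/\alpha$ on half the volume of $S$.

Couple the walk with the walk on $G_{n,r}[S]$ until it exits. The two PPR vectors are then within $l_v$ in total variation. The PPR vector on $G_{n,r}[S]$ is at least $\frac34(1-\alpha)^\tau\ge\frac23$ times the stationary distribution.

Put $m=2/(3\mu(S))$. For $u\in\mathcal C[\mathbf X]$ and $w$ in another cluster, we obtain
$$\int_{B(u,1/4)}(m-g)_+\le l_v,\qquad\int_{B(w,1/4)}g\le l_v.$$
Lemma 2 gives $m-g(u)\lesssim l_v+am$ and $g(w)\lesssim l_v$. Since $l_v\lesssim mN\Phi(S)/\alpha$, suitable constants give $g(u)\ge0.9\,m$ and $g(w)\le0.3\,m$. This implies (1). ∎

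## D. Proof of Theorem 3

In this section constants depend only on $d$, and implicit constants do not depend on $C_1$. Write $\mathcal C=\mathcal K_1$ with $\mathcal K$ compact and convex, and put $\vartheta^2=C_1/H$. We choose $H_1$ after $C_1$, large enough that $\vartheta\le1$ and $\log(2N)\le\vartheta^{-2}$.

### D.1. A Boundary Point That Is Hard to Reach

Let $\operatorname{lip}F(\xi)$ be the Lipschitz constant of $F$ on $B(\xi,1/4)$.

**Lemma 5.** *There are $z\in\partial\mathcal C$ and $F\ge0$ such that $F=0$ on $B(z,2)$ and $\int_{\mathcal C_8}(\operatorname{lip}F)^2d\nu\lesssim1/R$. Moreover, $F\ge1$ within distance $1/16$ of a subset of $\mathcal K_{1/2}$ of volume at least $cN$.*

*Proof.* By convexity, $\nu(\mathcal K_{1/2})\asymp N$. Choose $F_0$ with $\int_{\mathcal C_\sigma}|\nabla F_0|^2\le1$ such that $\bar F_0$ oscillates by at least $\sqrt{R-1}/2$ on $\mathcal C$.

Let $\Pi$ be the nearest-point projection onto $\mathcal C$, and put $G=\bar F_0\circ\Pi$. As $\Pi$ is $1$-Lipschitz, $(\operatorname{lip}G(\xi))^2\lesssim\int_{B(\Pi\xi,1)}|\nabla F_0|^2$. So $G$ is $O(1)$-Lipschitz, and $\int_{\mathcal C_8}(\operatorname{lip}G)^2d\nu\lesssim1$.

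Let $t$ be a median of $G$ on $\mathcal K_{1/2}$. After a change of sign, some $x\in\mathcal C$ has $t-G(x)\ge\sqrt{R-1}/4$. Let $z$ be a nearest boundary point to $x$, and let $\delta=\|x-z\|$. Applying (4) on $B(x,\delta+1)\subseteq\mathcal C_\sigma$ gives $(G(x)-G(z))^2\lesssim\omega_d(\delta+2)$.

If $R\ge C\omega_d(\delta+2)$ with $C$ large, then $t-G(z)\ge\sqrt R/8$. Take $F=\big(16(G-G(z))/\sqrt R-\frac12\big)_+$, with the subset $\mathcal K_{1/2}\cap\{G\ge t\}$.

Otherwise $R\lesssim\omega_d(\delta+2)$, and there are two cases.

* If $d\ge3$ or $\delta\le12$, then $R\lesssim1$, so $N\gtrsim H_1$ is large. Take $F(\xi)=\min\{1,(\|\xi-z\|-2)_+\}$.
* If $d\le2$ and $\delta>12$, let $F$ be the truncation to $[0,1]$ of
$$\frac{\omega_d(\|\xi-z\|)-\omega_d(2)}{\omega_d(\delta/2)-\omega_d(2)}.$$
Then $\int(\operatorname{lip}F)^2d\nu\lesssim1/\omega_d(\delta+2)\lesssim1/R$. Since $\mathcal K_{1/2}\supseteq B(x,\delta-\frac12)$, a fixed fraction of $\mathcal K_{1/2}$ lies outside $B(z,\frac\delta2+\frac1{16})$. ∎

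### D.2. The Density

Choose coordinates, and then the grid, so that $z=0$ and $B(-e_1,1)\subseteq\mathcal C\subseteq\{\xi_1\le0\}$. Let $\mathcal C'=B(5e_1,1)$. Let $P$ and $P'$ be the unions of the blocks at distance less than $1/16$ from $\mathcal C_\sigma$ and from $\mathcal C'_\sigma$, respectively. Join them by the tube $T=[-1,5)\times[0,\ell)^{d-1}$, and set
$$T_1=T\cap\{\xi_1<\tfrac{11}8\},\qquad T_2=T\cap\{\tfrac{11}8\le\xi_1<\tfrac{21}8\},\qquad T_3=P'\cup\big(T\cap\{\xi_1\ge\tfrac{21}8\}\big).$$
With $\lambda_\sigma$ chosen so that $f$ integrates to one, define
$$f=\begin{cases}2\lambda_\sigma&\text{on }\mathcal C\cup\mathcal C',\\ \lambda_\sigma&\text{on the rest of }P\cup T_1\cup T_3,\\ \vartheta\lambda_\sigma&\text{on }T_2,\\0&\text{elsewhere.}\end{cases}$$

At level $\lambda=\frac32\lambda_\sigma$ the clusters are $\mathcal C$ and $\mathcal C'$. The set $P\cup T_1$ lies within $7/16$ of $\mathcal C_\sigma$, and $T_3$ lies within $7/16$ of $\mathcal C'_\sigma$. Also $\operatorname{dist}(\mathcal C_\sigma,\mathcal C'_\sigma)=2$. So (A1) and (A4) hold with $\varepsilon=\vartheta\lambda_\sigma$. Letting $\varphi$ fall linearly between $\xi_1=3/2$ and $\xi_1=5/2$ gives (A2) and (A3), with $\chi\lesssim\vartheta^2$.

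By Chernoff's inequality, with the stated probability, $P\cup T_1\cup T_3$ is full and each cell of $T_2$ has between $\frac12$ and $2$ times its expected count. We work on this event. The graph is then connected, and $\mu\lesssim\mu_0$ everywhere.

Let $S_0\subseteq\mathcal C[\mathbf X]$ consist of the points in the first block of $T$. The last block of $T$ lies in $\mathcal C'$. The *tail* is the set of vertices with $\xi_1\ge5/4$, and the *collar* is the set with $5/4-r\le\xi_1<5/4$. Every edge leaving the tail ends in the collar.

### D.3. Three Estimates

**Lemma 6.** *Let $A$ be a union of $M$ blocks, and let $S$ be a set of vertices. Suppose each block of $A$ starts a face-connected chain of $O(1)$ $\theta$-filled blocks, ending in a block whose points all lie in $S$. Let $U=0$ on $S$ and $\mu\,\mathcal LU=\zeta$ off $S$, where $0\le\zeta\lesssim\theta^2\mu_0\mathbf 1_A$. Then $0\le U\lesssim\log(2M)$.*

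*Proof.* The maximum principle gives $U\ge0$. For $k\ge0$, put $w=(U-k)_+$ and $y(k)=\int_Aw\,d\mu_0$. Then
$$\mathcal E(w)\le\mathcal E(w,U)\lesssim\theta^2y(k),\qquad y(k+t)\le t^{-1}\int_Aw^2d\mu_0.$$
The chains have bounded overlap, so Lemma 1(b) gives $\int_Aw^2d\mu_0\lesssim y(k)$. It follows that $y(0)\lesssim M$, by Cauchy–Schwarz, and that $y(k+C)\le y(k)/2$. So $y(k)\le1$ at some $k\lesssim\log(2M)$.

Next, for $r\le\rho\le1$, Lemma 1(a) gives
$$y(k+t)\lesssim t^{-1}y(k)\big(\rho^2+\rho^{-d}y(k)\big).$$
Thus $y(k)\le\rho^{d+2}$ implies $y(k+C\rho^2)\le(\rho/2)^{d+2}$. Iterating over $\rho=1,\frac12,\dots$ yields $k\lesssim\log(2M)$ with $y(k)\le r^{d+2}$. Every cell $Q\subseteq A$ then has $U_Q\le k+r^2$.

If $U\not\equiv0$, its maximum is attained at a vertex $u\notin S$ with $\zeta(u)>0$. Let $Q$ be the cell of $u$. All differences $U(u)-U(u')$ are nonnegative, so
$$|Q|\,(U(u)-U_Q)\le Zr^2\zeta(u)\lesssim r^2\theta^2n_0^2/|Q|.$$
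Hence $U(u)\le U_Q+Cr^2$. ∎

Let $U_0$ vanish on $\mathcal C[\mathbf X]$ and solve $\mathcal LU_0=1$ elsewhere. Split the source between $P$, with $\theta=1$, and the remaining $O(1)$ blocks, with $\theta=\vartheta$. For blocks of $P$, the chains follow generic segments toward $\mathcal K$ inside the convex set $\{\operatorname{dist}(\cdot,\mathcal C)<17/16\}$. For the others, they run through $T\cup P'$ to $S_0$. Lemma 6 and $\log(2N)\le\vartheta^{-2}$ give
$$U_0\le C_2\vartheta^{-2}.\tag{12}$$

**Lemma 7.** *If $h>0$ and $\mathcal Lh\ge-h$ everywhere, then $\min_{\rm collar}h\gtrsim\min_{S_0}h$.*

*Proof.* Let $\eta=(1-\operatorname{dist}(\cdot,T_1))_+$. Apply (6) with $\eta/h$ in place of $\eta$, and use $(\log x-\log y)^2\le(x-y)^2/(xy)$. This gives
$$\mathcal E_{T_1}(\log h)\le\mathcal E(\eta)-\mathcal E(h,\eta^2/h)\le\mathcal E(\eta)+\int\eta^2\lesssim1.$$
The function $w=(\log\min_{S_0}h-\log h)_+$ vanishes on $S_0$, so $\int_{T_1}w^2d\mu_0\lesssim1$ by Lemma 1(b). Jensen's inequality gives $\mathcal L(-\log h)\le1$, and hence $\mathcal Lw\le1$. For $u$ in the collar, $B(u,1/32)$ is regular and its sample points lie in $T_1$. Lemma 2 gives $w(u)\lesssim1$. ∎

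Now let $\psi$ equal $0$ off the tail and $1$ on $\mathcal C'[\mathbf X]$, with $\mathcal L\psi=0$ elsewhere. Put $\Gamma=\mathcal E(\psi)$. The positive part of $\mathcal L\psi$ lies on $\mathcal C'[\mathbf X]$ and the negative part on the collar. Each has integral $\Gamma$.

**Lemma 8.** *We have $\Gamma\gtrsim\vartheta^2$ and $\int\psi(1-\psi)\lesssim\Gamma$.*

*Proof.* The first bound is Lemma 1(b) on $T$. For the second, suppose $U=0$ off the tail and $\mu\,\mathcal LU=\zeta\ge0$ on the tail. Then
$$\sum_u\psi(u)\zeta(u)=\int U\,\mathcal L\psi\le\Gamma\max U.$$
Taking $\zeta=\mu\mathbf 1_{T_1}$, Lemma 6 with $\theta=1$ gives $\int_{T_1}\psi\lesssim\Gamma$. The symmetric argument, with $U=0$ on $\mathcal C'[\mathbf X]$, gives $\int_{T_3}(1-\psi)\lesssim\Gamma$.

For $u\in T_2$, write $\mu(u)=\mu_1(u)+\mu_2(u)+\mu_3(u)$, where $Z\mu_i(u)$ counts the neighbors of $u$ in $T_i$. Since $\mu_2\lesssim\vartheta^2\mu_0$, the same argument with $\theta=\vartheta$ gives $\sum_{T_2}\psi\mu_2\lesssim\Gamma$.

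At every vertex $y\in T_1$ adjacent to $T_2$, we have $\sum_{u\sim y}\psi(u)=\psi(y)\deg y$. Summing over such $y$ gives $\sum_{T_2}\psi\mu_1\le\int_{T_1}\psi$. Likewise, $\sum_{T_2}(1-\psi)\mu_3\le\int_{T_3}(1-\psi)$. Adding the five bounds proves the lemma. ∎

### D.4. Failure of Every Sweep Cut

We may assume $a\le c_3$, for a small constant $c_3\le1$ chosen below. Let $q=1$ on $S_0$, with $(\mathcal L+a)q=0$ elsewhere. Then $0<q\le1$, and $(\mathcal L+a)q\ge a$ on $S_0$. By (5), $q$ is a positive combination of the functions $g_v$ with $v\in S_0$.

Put $q_-=\min_{\mathcal C[\mathbf X]}q$ and $q_+=\max_{\mathcal C'[\mathbf X]}q$. If every seed in $S_0$ had a sweep cut satisfying (1), we would have $q_+<q_-$. So it suffices to prove $q_+\ge q_-$.

We first bound $q_-$. Let $V=0$ on $S_0$, with $\mathcal LV=\mathbf 1_{\mathcal C}$ elsewhere. Its maximum is attained in $\mathcal C[\mathbf X]$. The function $F$ of Lemma 5 vanishes on $S_0$ and has $\int_{\mathcal C}F\gtrsim N$. Summing over blocks gives $\mathcal E(F)\lesssim1/R$. Hence
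$$N^2\lesssim\mathcal E(F,V)^2\le\mathcal E(F)\int_{\mathcal C}V\lesssim\frac NR\max V,$$
so $\max V\gtrsim H$. Off $S_0$ we have $\mathcal L(1-q)=aq\ge aq_-\mathbf 1_{\mathcal C}$, so $1-q\ge aq_-V$ by the maximum principle. Evaluating at a maximizer of $V$ in $\mathcal C[\mathbf X]$ gives
$$q_-\le\frac1{1+caH}.\tag{13}$$

**Case 1: $a\le c_2\vartheta^2$.** Since $\mathcal Lq\ge-a$, the maximum principle gives $q\ge q_--aU_0$. By (12), the function
$$h=q-q_-+(C_2+1)a\vartheta^{-2}$$
satisfies $h\ge a$, and so $\mathcal Lh\ge-h$. By (13), $h\gtrsim\min\{1,aH\}$ on $S_0$. Lemma 7 transfers this bound to the collar.

On the tail, $\mathcal L(q+aU_0)\ge0$, so $q+aU_0\ge\min_{\rm collar}q$ there. Therefore
$$q_+\ge q_-+c\min\{1,aH\}-(2C_2+1)a\vartheta^{-2}.$$
Recall that $H=C_1\vartheta^{-2}$. The right side is at least $q_-$ when $c_2\le c/(2C_2+1)$ and $C_1\ge(2C_2+1)/c$.

**Case 2: $c_2\vartheta^2<a\le c_3$.** Lemma 7 applied to $q$ gives $q\ge c$ on the collar. The maximum principle gives $q\le1-\psi+q_+$. Since $\psi=0$ on $S_0$ and the tail has measure $O(1)$, Lemma 8 yields
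$$\Gamma(c-q_+)\le-\int q\,\mathcal L\psi=a\int\psi q\le Ca(\Gamma+q_+).$$
For $c_3$ small, this implies $q_+\gtrsim\min\{1,\Gamma/a\}\gtrsim\vartheta^2/a$. On the other hand, (13) gives $q_-\lesssim\vartheta^2/(C_1a)$. So $q_+\ge q_-$ once $C_1$ is large. ∎
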